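# Denoising as Rounding: Sharp Global Guarantees for Gradient-Guided Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient guidance steers a pretrained diffusion model toward small values of an objective $f$. On nonconvex data, its known optimization guarantees are local. We prove global ones for a variant of denoising-corrected gradient guidance that follows one reverse trajectory and uses one gradient and one denoiser call per step. Let $f$ be convex with $\nabla^2f\preceq H$, where $H$ has rank $k$. Let the data law $\mu$ have $L$-Lipschitz denoisers and posterior covariances of norm at most $s$. In polynomial time, the method minimizes $\mathbb E_\nu f+\mathrm{KL}(\nu\|\mu)$ over all laws $\nu$ up to the additive error $\frac L2(\log\det(I+sH)+k)$. No log-concavity is assumed. This error is optimal among algorithms that make subexponentially many calls to an exponentially accurate denoiser, and its leading constant is sharp as $L$ grows. On arbitrary compact feasible sets, including nonconvex manifolds, the same method satisfies a global bound of Shapley–Folkman type. Both upper bounds come from an exact formula for the law of the guided trajectory.

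## 1 Introduction

A diffusion model trained on feasible designs, trajectories or images stores a constraint that nobody has written down. Guidance tries to optimize under that constraint by perturbing the reverse process with gradients of an objective [1, 2, 3]. If $\mu$ is the data law and $\mathcal X$ is its support, the task has a hard form and a regularized form:

$$\min_{x\in\mathcal X}f(x),\qquad\qquad \min_\nu\ F(\nu):=\mathbb E_\nu f+\mathrm{KL}(\nu\|\mu).\tag{1}$$

The second form covers reward alignment and Bayesian inverse problems. It approaches the first when $f$ is replaced by $f/\tau$ and $\tau\to0$.

Zhang, Zhang, Zardini, Amin and Ozdaglar [1] proposed *denoising-corrected gradient* (DCG) guidance, which places the gradient step inside the denoiser. They showed that it behaves like projected gradient descent. It converges globally for strongly convex objectives on subspaces and convex sets. On a manifold, it approaches stationarity once it is near the manifold. This leaves open how good the output is when the data are nonconvex.

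The obstacle is computational. Solving the regularized problem accurately is hard even for convex quadratic $f$ [5, 6, 7]. Existing algorithms avoid the obstacle by assuming log-concavity [9], by restricting the conditioning of the objective [6], or by treating linear and low-rank concave objectives in time exponential in the rank [7, 8]. Moitra, Risteski and Rohatgi [7] ask which combinations of objective and data admit efficient algorithms.

We study the following question: *How close to the global optimum can guidance get on nonconvex data in polynomial time, and can any other use of the denoiser get closer?*

Our answer treats the reverse process as a randomized rounding scheme. At each noise level, the DCG step tracks the solution of a convex relaxation of (1). The injected noise gradually rounds that solution to a feasible point. The loss from rounding can be computed exactly, and it accumulates only in the directions in which $f$ is curved.

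**Contributions.** First, we give a self-consistent version of DCG and an exact formula for the law of its continuous-time limit (Theorem 1). The formula holds for every compactly supported data law.

Second, we derive two global guarantees. For Lipschitz denoisers, the error in the regularized problem is a log-determinant (Theorem 2). It grows linearly with the rank of the objective and only logarithmically with its strength. For arbitrary compact supports, we bound the error in the hard problem (Theorem 3). On products of nonconvex sets, and on their weakly dependent analogues, this bound is independent of the number of factors.

Third, we prove a matching lower bound (Theorem 4). To our knowledge, this is the first tight approximation guarantee for guidance on non-log-concave data.

**Table 1.** Scope of the closest guarantees.

| Work | Data | Objective | Guarantee | Cost |
|---|---|---|---|---|
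| [1] | Subspace or convex set | Strongly convex | Global optimum | One trajectory |
| [1], [4] | Manifold | Smooth | Stationarity, local | One trajectory |
| [9] | Log-concave | Convex quadratic | Sampling | Polynomial |
| [7], [8] | Bounded | Concave, rank $k$ | Sampling | Exponential in $k$ |
| **Theorems 2, 4** | Lipschitz denoisers | Convex, any rank | Global, tight error | One trajectory, polynomial |
| **Theorem 3** | Any compact support | Convex, any rank | Global, Shapley–Folkman error | One trajectory, polynomial |

**Limitations.** The objective must be convex. The learned denoiser must be accurate at every point, and we prove nothing under mean-square error alone. The lower bound concerns denoisers with exponentially small error, not infinite precision. Our error bound is not optimal at $L=1$, where $\mu$ is log-concave and accurate sampling is tractable. We do not optimize the polynomial running time, and we report no experiments.

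## 2 Preliminaries

**Data and objective.** Write $\mathbb B(x,r)$ for a closed Euclidean ball. The following assumptions hold throughout.

**Assumption 1.** The law $\mu$ has compact support $\mathcal X\subseteq\mathbb B(0,R)\subset\mathbb R^n$, with $R\ge1$.

**Assumption 2.** The function $f$ is $C^2$ and $0\preceq\nabla^2f\preceq H$ for a fixed matrix $H$ with nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. We set $\beta=\max\{1,\|H\|\}$.

The minimizer of $F$ is $\mu^\star\propto e^{-f}\mu$. Its value is $F^\star=-\log\int e^{-f}d\mu$, and

$$F(\nu)-F^\star=\mathrm{KL}(\nu\|\mu^\star).$$

We also use the relaxed value

$$F_{\rm rel}:=\min_\nu\big\{f(\mathbb E_\nu X)+\mathrm{KL}(\nu\|\mu)\big\},$$

which is at most $F^\star$ by Jensen's inequality. The Bregman divergence of $f$ is $D_f(x,b)=f(x)-f(b)-\langle\nabla f(b),x-b\rangle$.

**Denoisers and tilts.** The Stein denoiser is $\widehat\pi_\sigma(x)=\mathbb E[X\mid X+\sigma Z=x]$, where $X\sim\mu$ and $Z$ is standard Gaussian. We index noise levels by the precision $t=\sigma^{-2}$, as in stochastic localization [11, 12]. Define

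$$\Lambda_t(y)=\log\int e^{\langle y,x\rangle-t\|x\|^2/2}\,d\mu(x),\qquad d\mu_{t,y}=e^{\langle y,x\rangle-t\|x\|^2/2-\Lambda_t(y)}\,d\mu .$$

The law $\mu_{t,y}$ has mean $m_t(y)=\nabla\Lambda_t(y)$ and covariance $\Sigma_t(y)=\nabla^2\Lambda_t(y)$. Moreover, $\widehat\pi_\sigma(x)=m_t(tx)$. Hence $\widehat\pi_\sigma$ is $L$-Lipschitz exactly when $\Sigma_t(y)\preceq (L/t)I$ for all $y$.

Let $s$ be any number with $\Sigma_t(y)\preceq sI$ for all $t\ge0$ and all $y$. We may always assume $s\le R^2$.

**Learned denoisers.** Measurable maps $\widetilde\pi_\sigma$ are *$\zeta$-accurate* if $\|\widetilde\pi_\sigma(x)-\widehat\pi_\sigma(x)\|\le\zeta$ for all $x$ and $\sigma$. After projection we may assume that they take values in $\mathbb B(0,R)$. As in [7, 8], we allow the output law to differ from an ideal law by an arbitrarily small Wasserstein distance $W_2$.

## 3 Self-Consistent Denoising-Corrected Guidance

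If $f$ is linear, the denoiser of $\mu^\star$ is exactly $\widehat\pi_\sigma(x-\sigma^2\nabla f)$ [7]. For nonlinear $f$, one must choose where to linearize. We linearize at the point that the guided denoiser itself predicts:

$$b=\widehat\pi_\sigma\big(x-\sigma^2\nabla f(b)\big),\qquad\text{equivalently}\qquad b=m_t\big(y-\nabla f(b)\big),\quad y=tx.\tag{2}$$

This is the optimality condition of the relaxed problem with $\mu$ replaced by the current posterior $\mu_{t,y}$. That problem is convex, whatever the shape of the data. A running average of denoised points tracks its solution, so no inner loop is needed.

> **Algorithm 1: Self-consistent DCG**
>
> **Input:** a precision $T\ge1$ and integers $J\le N$. Set $h=T/J$, $\sigma_j=(jh)^{-1/2}$ and $\omega=(1+R^2\beta)^{-1}$.
>
> 1. Draw $x_1\sim\mathcal N(0,\sigma_1^2I)$ and set $\bar x_1=0$.
> 2. For $j=1,\dots,N$:
>    - Set $\widehat x_j=\widetilde\pi_{\sigma_j}\big(x_j-\sigma_j^2\nabla f(\bar x_j)\big)$.
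>    - If $j<J$, set $\bar x_{j+1}=(1-\omega)\bar x_j+\omega\widehat x_j$. Otherwise set $\bar x_{j+1}=\bar x_j$.
>    - Set $x_{j+1}=\frac{j}{j+1}x_j+\frac1{j+1}\widehat x_j+\frac{\sigma_1}{j+1}\xi_j$, with fresh $\xi_j\sim\mathcal N(0,I)$.
> 3. Return $x_{\rm out}=\widehat x_N$.

The gradient is frozen at precision $T$. The remaining steps sample an ordinary linear tilt.

**Comparison with related optimization methods.** The update of [1] is $x\mapsto(1-\epsilon)x+\epsilon\,\widehat\pi_\sigma(x-\eta\nabla f(x))$. Algorithm 1 changes it in three ways: the stepsize is $\sigma^2$, the gradient is evaluated at the running average, and the reverse step is stochastic. Like [1], and unlike [2, 3, 4], it never differentiates the denoiser.

## 4 Convergence Analysis: The Law of the Guided Trajectory

This section makes no geometric assumption on $\mu$. All proofs are in Appendix B.

**Lemma 1 (Self-consistent denoiser).** *Equation (2) has a unique solution $b=b_t(y)\in\mathbb B(0,R)$, and this solution is $C^1$ in $(t,y)$. With $\theta=\nabla f(b)$ and $\Sigma=\Sigma_t(y-\theta)$, define*

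$$W_t(y)=\Lambda_t(y-\theta)+\langle\theta,b\rangle-f(b),\qquad \kappa_t(y)=\operatorname{tr}\Sigma-\operatorname{div}b_t(y).$$

*Then $\nabla W_t=b_t$, $\ 0\preceq\nabla b_t\preceq\Sigma$, $\ \|\partial_tb_t\|\le R^3(1+R^2\beta)$ and $W_0(0)=-F_{\rm rel}$. Moreover,*

$$\partial_tW+\tfrac12\Delta W+\tfrac12\|\nabla W\|^2=-\tfrac12\kappa,\qquad 0\le\kappa\le\sum_{i=1}^k\frac{\lambda_i\|\Sigma\|^2}{1+\lambda_i\|\Sigma\|}.\tag{3}$$

The exact value function of the regularized problem solves the same equation with $\kappa=0$. The important feature of (3) is that $\kappa\le k\|\Sigma\|$, however strong the objective is.

The *ideal process* is

$$dY_t=b_t(Y_t)\,dt+dB_t,\qquad Y_0=0,$$

where $B$ is a Brownian motion. Write $\theta_t=\nabla f(b_t(Y_t))$ and $S_t=\Sigma_t(Y_t-\theta_t)$. At time $T$, draw $X\sim\mu_{T,Y_T-\theta_T}$. Let $Q_T$ be the joint law of $(Y_{[0,T]},X)$, and let $\nu_T$ be the law of $X$. Let $P_T$ be the corresponding joint law for a perfect sampler, in which $X\sim\mu^\star$ and $Y_t=tX+B_t$.

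**Theorem 1 (Exact law).** *For every $T\ge0$,*

$$\frac{dQ_T}{dP_T}=\exp\Big(\frac12\int_0^T\kappa_t(Y_t)\,dt+D_f\big(X,b_T(Y_T)\big)-(F^\star-F_{\rm rel})\Big).\tag{4}$$

*Consequently,*

$$F(\nu_T)\le F_{\rm rel}+\frac12\,\mathbb E\int_0^T\kappa_t(Y_t)\,dt+\frac12\,\mathbb E\operatorname{tr}(HS_T).\tag{5}$$

The last two terms in (5) are the cost of gradual rounding up to time $T$ and the cost of rounding what remains in one step. The next lemma transfers guarantees for $\nu_T$ to the algorithm.

**Lemma 2 (Discretization).** *Let $T\ge1$ and $\rho\in(0,1)$. There are $J$, $N$ and $1/\zeta$, all bounded by $\mathrm{poly}(n,R,\beta,T,1/\rho)$, for which Algorithm 1 with any $\zeta$-accurate denoiser satisfies $W_2(\mathrm{Law}(x_{\rm out}),\nu_T)\le\rho$.*

In the theorems below, a polynomial bound refers both to the number of steps and to $1/\zeta$.

## 5 Convergence Analysis: Lipschitz Denoiser Setting

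For $L\ge1$, define

$$\Gamma:=\frac L2\sum_{i=1}^k\Big(\log(1+s\lambda_i)+\frac{s\lambda_i}{1+s\lambda_i}\Big)\ \le\ \frac L2\big(\log\det(I+sH)+k\big).$$

**Theorem 2 (Global guarantee for the regularized problem).** *Let $\rho\in(0,1)$.*

1. *Suppose that $\widehat\pi_\sigma$ is $L$-Lipschitz for all $\sigma\ge T^{-1/2}$, where $T\ge1$. In $\mathrm{poly}(n,R,\beta,T,1/\rho)$ steps, the output of Algorithm 1 is within $W_2$ distance $\rho$ of a law $\nu$ on $\mathcal X$ with*
$$F(\nu)\le F^\star+\Gamma+\frac{L\operatorname{tr}H}{2T}.$$
2. *Suppose that $\widehat\pi_\sigma$ is $L$-Lipschitz for all $\sigma>0$. In $\mathrm{poly}(n,R,\beta,L,1/\rho)$ steps, the output is within $W_2$ distance $\rho$ of a law $\nu$ with*
$$e^{-\Gamma}\le\frac{d\nu}{d\mu^\star}\le e^{\Gamma}.$$
*In particular, $F(\nu)\le F^\star+\Gamma$.*

The proof is in Appendix C. Taking $T=L\beta$ in part 1 makes the last term at most $k/2$. Thus the denoisers need to be Lipschitz only down to the resolution of the objective. At finer scales the support can be arbitrary, even discrete.

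For the problem $\min_\nu\mathbb E_\nu f+\tau\,\mathrm{KL}(\nu\|\mu)$, part 2 gives error $O(\tau Lk\log(1/\tau))$ as $\tau\to0$. For a linear inverse problem with $k$ measurements, it applies to every measurement matrix and every observation.

The hypothesis allows highly multimodal data. Suppose a law has a density between $1$ and $L$ times a log-concave function. Then its denoisers are $L$-Lipschitz, by the Brascamp–Lieb inequality and a comparison of variances. Products and rotations preserve both $L$ and $s$, so such laws can have exponentially many modes.

**Comparison with prior global theory.** Rounding the relaxation in one step is the case $T=0$ of (5). It gives error $\frac s2\operatorname{tr}H$, which is linear in the strength of the objective. The gradual rounding in Theorem 2 replaces this trace by a log-determinant. The accurate samplers of [6, 7, 8, 9] give smaller error under their respective restrictions, but Theorem 4 rules out such accuracy for the present class.

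## 6 Convergence Analysis: Compact Constraint Setting

We now drop the Lipschitz hypothesis and turn to the hard problem in (1). On a nonconvex set, guidance can hold the posterior between distant feasible points. The next lemma limits how much variance it can hold in this way. All proofs are in Appendix D.

**Lemma 3 (Residual variance).** *Let $T$ be uniform on $[1,1+T_0]$ and independent of the ideal process. Then*

$$\mathbb E\operatorname{tr}S_T\le ks+\frac{n\log(4R(1+T_0))+R^2}{T_0}.$$

Apart from the rank $k$, this bound does not depend on $f$. It therefore survives the limit of zero temperature.

Let $\gamma\le\beta$ satisfy $\operatorname{tr}(H\Sigma_t(y))\le\gamma\operatorname{tr}\Sigma_t(y)$ for all $t$ and $y$. The choice $\gamma=\|H\|$ is always valid. Let $G=\sup_{\mathbb B(0,R)}\|\nabla f\|$.

**Theorem 3 (Global guarantee for the hard problem).** *Suppose that $\mu(f\le q)\ge\delta$, and let $\epsilon\in(0,1)$. Run Algorithm 1 on $f/\tau$, with suitable $\tau$ and with $T$ drawn as in Lemma 3. In $\mathrm{poly}(n,R,\beta,G,\log(1/\delta),1/\epsilon)$ steps, it returns a point with*

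$$\mathbb E\operatorname{dist}(x_{\rm out},\mathcal X)\le\epsilon,\qquad \mathbb Ef(x_{\rm out})\le q+\tfrac12k\gamma s+\epsilon .$$

Under the data assumptions of [1] for compact convex sets and compact manifolds, a ball of small radius $r$ centered on $\mathcal X$ has mass at least $cr^n$. One can then take $q=\min_{\mathcal X}f+\epsilon$, with $\log(1/\delta)=O(n\log((1+G)/\epsilon))+\log(1/c)$. The comparison is thus with the global minimum.

**Corollary 1 (Weakly dependent blocks).** *Split $x$ into $p$ blocks, each ranging over a set of diameter at most $D$. Suppose that every $\Sigma_t(y)$ is at most $C$ times its block-diagonal part in the semidefinite order. Then the term $\frac12k\gamma s$ in Theorem 3 can be replaced by*

$$\tfrac18C^2kD^2\max_i\|H_{ii}\|,$$

*where $H_{ii}$ are the diagonal blocks of $H$.*

The hypothesis is a form of spectral independence [22]. It holds with $C=1$ for every product law, whatever the shapes of the factors. For example, let $p$ agents have arbitrary bounded trajectory sets, and let their cost be a smooth convex function of $k$ population averages of linear features. One guided trajectory then comes within $O(k/p^2)$ of the global optimum.

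**Comparison with prior nonconvex theory.** The manifold results of [1, 4] allow nonconvex objectives, but they are local and certify only stationarity. For product sets, the order of the error in Corollary 1 is the classical Shapley–Folkman order, which convex programming methods attain [15, 16]. The new points are that plain guidance attains it and that Theorem 3 needs no product structure.

## 7 Lower Bound

The next theorem allows unlimited computation and full knowledge of $f$. Only denoiser calls are counted. The proof is in Appendix E.

**Theorem 4 (Optimality of the log-determinant).** *Let $L\ge4$ be even, let $\lambda_1,\dots,\lambda_k>0$, and let $d\ge\max\{k,8\}$. On $\mathbb R^d\times\mathbb R^k$, let $f(u,w)=\frac12\sum_i\lambda_iw_i^2$. For every randomized algorithm making at most $2^{d/2}-1$ denoiser calls, there are*

- *a law $\mu$ with $R=37\sqrt d$, $s=4$ and $L$-Lipschitz denoisers at all noise levels, and*
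- *a $\zeta$-accurate denoiser for $\mu$, with $\zeta=74\sqrt d\,e^{-d}$,*

*such that every $\nu$ within $W_2$ distance $1$ of the output law satisfies*

$$F(\nu)-F^\star\ \ge\ \Big(1-\frac1d\Big)\frac{L-2}2\sum_{i=1}^k\log_+\frac{\lambda_i}{L^6}\ -\ 513\,d .$$

Take $d=k$ and $\lambda_i=\beta$. Theorems 2 and 4 then read as follows.

| Number of denoiser calls | Error |
|---|---|
| $\mathrm{poly}(k,L,\beta)$, by Algorithm 1 | at most $\frac{Lk}2\big(\log(1+4\beta)+1\big)$ |
| up to $2^{k/2}-1$, by any algorithm | at least $\frac{(L-2)(k-1)}2\log(\beta/L^6)-513k$ |

For fixed $L$, the ratio of the two bounds tends to $L/(L-2)$ as $k,\beta\to\infty$. It tends to $1$ when $k$, $L$ and $\log\beta/\log L$ all grow.

**Comparison with prior hardness results.** The results of [5, 6, 7] rule out accurate sampling under complexity assumptions. Theorem 4 is unconditional, holds for denoisers with a constant Lipschitz bound, and identifies the size of the unavoidable error.

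## 8 Conclusion

A single guided trajectory solves a convex relaxation and rounds it at the same time. For Lipschitz denoisers, the rounding loss is $\frac L2\log\det(I+sH)$ to leading order, and particles, restarts or other subexponential procedures cannot improve this order in the worst case. For arbitrary compact sets, the same mechanism gives a global bound of Shapley–Folkman type. The optimal error near $L=1$ remains open.

## Appendix A. Related Works

**Guarantees beyond log-concavity.** Parulekar et al. [10] approximate the posterior of a noised prior in KL divergence and the true posterior in Fisher divergence. The latter is a local notion. Lee, Xu and Chi [25] obtain recovery and posterior sampling for sparse priors under suitable designs. Dandapanthula and Boffi [24] show that plug-in guidance can fail to select between modes. Bruna and Han [6] also work with covariance bounds on tilts, which they use to find regimes of accurate sampling.

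**Path weights and mean-field bounds.** Feynman–Kac weights are an established way to describe or correct the bias of guidance [20, 21], and (4) is a formula of this type. What is specific here is the self-consistent choice (2), for which the weight has one sign and is bounded independently of the strength of $f$. Eldan [13] obtained log-determinant bounds for mean-field approximation through anisotropic localization. Our algorithm has access only to isotropic denoisers.

**Rounding and re-solving.** Random walks that round a fractional point while controlling a few linear forms are central to discrepancy theory [17]. Repeatedly solving a deterministic relaxation is a standard method in stochastic control [18]. Algorithm 1 combines these two ideas. Its averaging step is a generalized conditional gradient step [19], and its discretization follows the Girsanov method of [14].

**Query lower bounds.** Hiding a favorable region among exponentially many candidates is a standard device; see, for example, [23]. The main work in Appendix E is to do this while keeping every denoiser $L$-Lipschitz.

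## Appendix B. Convergence Analysis for the Guided Trajectory

Since $\Lambda_t$ is convex and $R^2$-smooth, its gradient is co-coercive:

$$\langle y-y',m_t(y)-m_t(y')\rangle\ge R^{-2}\|m_t(y)-m_t(y')\|^2.\tag{6}$$

Differentiation under the integral gives

$$\partial_t\Lambda_t=-\tfrac12\big(\|m_t\|^2+\operatorname{tr}\Sigma_t\big),\qquad \|\partial_tm_t\|=\tfrac12\big\|\mathrm{Cov}_{\mu_{t,y}}(X,\|X\|^2)\big\|\le R^3 .$$

### B.1 Proof of Lemma 1

The map $b\mapsto m_t(y-\nabla f(b))$ is continuous and takes values in $\mathbb B(0,R)$. It has a fixed point by Brouwer's theorem. If $b$ and $b'$ are two fixed points, then convexity and (6) give

$$0\le\langle\nabla f(b)-\nabla f(b'),b-b'\rangle\le-R^{-2}\|b-b'\|^2,$$

so $b=b'$.

Put $\mathsf H=\nabla^2f(b)$ and $M=\Sigma^{1/2}\mathsf H\Sigma^{1/2}\succeq0$. Since $\det(I+\Sigma\mathsf H)=\det(I+M)>0$, the implicit function theorem shows that $b$ is $C^1$, with

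$$\nabla b=(I+\Sigma\mathsf H)^{-1}\Sigma=\Sigma^{1/2}(I+M)^{-1}\Sigma^{1/2},\qquad \partial_tb=(I-\nabla b\,\mathsf H)\,(\partial_tm_t)(y-\theta).$$

The bounds on $\nabla b$ and $\partial_tb$ follow.

When we differentiate $W$, the terms containing derivatives of $\theta$ cancel because $\nabla\Lambda_t(y-\theta)=b$. The terms containing derivatives of $b$ cancel because $\theta=\nabla f(b)$. Hence

$$\nabla W=b,\qquad \partial_tW=-\tfrac12\big(\|b\|^2+\operatorname{tr}\Sigma\big).$$

This proves the equation in (3).

Next, $\kappa=\operatorname{tr}\big(\Sigma M(I+M)^{-1}\big)$, which lies between $0$ and $\|\Sigma\|\operatorname{tr}\big(M(I+M)^{-1}\big)$. The matrix $M$ has the same eigenvalues as $\mathsf H^{1/2}\Sigma\mathsf H^{1/2}\preceq\|\Sigma\|H$. So it has rank at most $k$, and its $i$th eigenvalue is at most $\|\Sigma\|\lambda_i$. This proves the inequality in (3).

Finally, take $t=0$ and $y=0$. For any $\nu$, convexity and the Gibbs variational principle give

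$$f(\mathbb E_\nu X)+\mathrm{KL}(\nu\|\mu)\ge f(b)-\langle\theta,b\rangle+\mathbb E_\nu\langle\theta,X\rangle+\mathrm{KL}(\nu\|\mu)\ge-W_0(0).$$

Both inequalities are equalities for $\nu=\mu_{0,-\theta}$, whose mean is $b$. Thus $W_0(0)=-F_{\rm rel}$. ∎

### B.2 Proof of Theorem 1

Let $\mathcal W$ be Wiener measure on $[0,T]$, and put $A=\frac12\int_0^T\kappa_t(Y_t)\,dt$. The drift $b$ is bounded and Lipschitz in $y$, and $W$ is $C^{1,2}$. By Girsanov's theorem, Itô's formula and (3), the law of $Y$ has density

$$\exp\Big(\int_0^T\langle b_t(Y_t),dY_t\rangle-\frac12\int_0^T\|b_t(Y_t)\|^2dt\Big)=\exp\big(W_T(Y_T)+F_{\rm rel}+A\big)$$

with respect to $\mathcal W$.

Write $b=b_T(Y_T)$ and $E=e^{\langle Y_T,X\rangle-T\|X\|^2/2}$. Multiply the last display by the density of $\mu_{T,Y_T-\theta_T}$. The terms $\Lambda_T(Y_T-\theta_T)$ cancel, leaving

$$\frac{dQ_T}{d(\mathcal W\otimes\mu)}=E\,\exp\big(F_{\rm rel}+A-f(b)-\langle\theta_T,X-b\rangle\big).$$

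By the Cameron–Martin formula,

$$\frac{dP_T}{d(\mathcal W\otimes\mu)}=E\,\exp\big(F^\star-f(X)\big).$$

The ratio is (4).

Under $Q_T$ and given $Y$, the variable $X$ has mean $b$ and covariance $S_T$. Since $D_f(X,b)\le\frac12(X-b)^\top H(X-b)$, we have

$$\mathbb E\,D_f(X,b)\le\tfrac12\,\mathbb E\operatorname{tr}(HS_T).\tag{7}$$

By data processing, $F(\nu_T)-F^\star=\mathrm{KL}(\nu_T\|\mu^\star)\le\mathrm{KL}(Q_T\|P_T)$. Substituting (4) and (7) gives (5). ∎

### B.3 Proof of Lemma 2

Assume $h,\zeta\le1$. Put $t_j=jh$ and $T'=Nh>T$.

**Step 1: the two processes.** Extend the ideal process to $[T,T']$ by

$$Y_t=Y_T+(t-T)X+B'_{t-T},$$

where $B'$ is an independent Brownian motion. Call the resulting law $Q$. By Bayes' rule, the law of $X$ given $Y_{[0,t]}$ is $\mu_{t,Y_t-\theta_T}$ for $t\ge T$. By the innovation theorem [26, Ch. 7], in its own filtration $Y$ is a Brownian motion with drift

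$$v_t=m_t(Y_t-\theta_{t\wedge T}),\qquad 0\le t\le T'.$$

The posterior mean estimates $X$ at least as well as $(Y_{T'}-Y_T)/(T'-T)$ does. Therefore

$$\mathbb E_Q\|v_{T'}-X\|^2\le n/(T'-T).\tag{8}$$

Regard $\bar x_j$ and $\widehat x_j$ as functions of a path $Y$, by substituting $x_j=Y_{t_j}/t_j$ in Algorithm 1. Both lie in $\mathbb B(0,R)$. The algorithm satisfies

$$t_{j+1}x_{j+1}=t_jx_j+h\widehat x_j+\sqrt h\,\xi_j.$$

So it samples, at the grid times, the process with drift $\widehat x_j$ on $[t_j,t_{j+1})$, where $\widehat x_0=0$. Call the law of that process $\widehat Q$.

Expectations below are under $Q$. The derivative bounds for $m$ and $b$ give

$$\big(\mathbb E\|v_t-v_{t_j}\|^2\big)^{1/2}\le K\sqrt h\quad\text{for }t\in[t_j,t_{j+1}],\qquad K:=R^2(R+\sqrt n)+R^3/\omega.\tag{9}$$

**Step 2: the average tracks the fixed point.** For $1\le j\le J$, put

$$b_j=v_{t_j},\qquad \Phi_j=D_f(\bar x_j,b_j),\qquad g_j=\nabla f(\bar x_j)-\nabla f(b_j),\qquad \Delta_j=m_{t_j}\big(Y_{t_j}-\nabla f(\bar x_j)\big)-b_j.$$

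By (6), $\langle g_j,\Delta_j\rangle\le-\|\Delta_j\|^2/R^2$. With an exact denoiser, the next average would be

$$x^+=(1-\omega)\Big(\bar x_j+\frac{\Delta_j}{R^2\beta}\Big)+\omega b_j .$$

The function $D_f(\cdot,b_j)$ is convex and $\beta$-smooth. It vanishes at $b_j$ and has gradient $g_j$ at $\bar x_j$. Hence

$$D_f(x^+,b_j)\le(1-\omega)\Big(\Phi_j+\frac{\langle g_j,\Delta_j\rangle}{R^2\beta}+\frac{\|\Delta_j\|^2}{2R^4\beta}\Big)\le(1-\omega)\Phi_j .$$

On $\mathbb B(0,R)$, the divergence $D_f$ is $2R\beta$-Lipschitz in each argument. Thus, for $j<J$,

$$\Phi_{j+1}\le(1-\omega)\Phi_j+2R\beta\big(\zeta+\|b_{j+1}-b_j\|\big).$$

Using (9) and $\Phi_1\le R^2\beta$, we obtain

$$\mathbb E\Phi_j\le R^2\beta(1-\omega)^{j-1}+2R\beta(\zeta+K\sqrt h)/\omega .$$

Smoothness gives $\|g_j\|^2\le2\beta\Phi_j$, and $m_t$ is $R^2$-Lipschitz. So for every $1\le j\le N$,

$$\mathbb E\|\widehat x_j-v_{t_j}\|^2\le2\zeta^2+4R^4\beta\,\mathbb E\Phi_{j\wedge J}.\tag{10}$$

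**Step 3: conclusion.** We have $h\sum_{j\le J}(1-\omega)^{j-1}\le h/\omega$ and $(1-\omega)^{J-1}\le1/(\omega J)\le h/\omega$. Girsanov's theorem, (9) and (10) therefore give, for some $C_0=\mathrm{poly}(n,R,\beta)$,

$$\mathrm{KL}(Q\|\widehat Q)=\frac12\sum_{j=0}^{N-1}\int_{t_j}^{t_{j+1}}\mathbb E\|v_t-\widehat x_j\|^2dt\le C_0T'(\zeta+\sqrt h),$$

and

$$\mathbb E\|\widehat x_N-v_{T'}\|^2\le C_0(\zeta+\sqrt h).$$

Laws on $\mathbb B(0,R)$ satisfy $W_2^2\le4R^2\,\mathrm{TV}$. With Pinsker's inequality and (8), this yields

$$W_2(\mathrm{Law}(x_{\rm out}),\nu_T)\le2R\big(C_0T'(\zeta+\sqrt h)\big)^{1/4}+\big(C_0(\zeta+\sqrt h)\big)^{1/2}+\sqrt{\frac n{T'-T}}.$$

Choose $T'-T$ between $9n/\rho^2$ and $9n/\rho^2+1$. Inverse-polynomial choices of $h$ and $\zeta$ then make each term at most $\rho/3$. ∎

## Appendix C. Convergence Analysis for the Lipschitz Denoiser Setting

### C.1 Proof of Theorem 2

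For $t\le T$ we have $\|S_t\|\le\bar s(t):=\min\{s,L/t\}$. For each $\lambda>0$,

$$\int_0^\infty\frac{\lambda\bar s(t)^2}{1+\lambda\bar s(t)}\,dt=\frac{Ls\lambda}{1+s\lambda}+\int_{L/s}^\infty\frac{\lambda L^2}{t(t+\lambda L)}\,dt=\frac{Ls\lambda}{1+s\lambda}+L\log(1+s\lambda).$$

The bound in (3) is increasing in $\|\Sigma\|$. Hence, on every path,

$$0\le A:=\frac12\int_0^T\kappa_t(Y_t)\,dt\le\Gamma .$$

Also, $\operatorname{tr}(HS_T)\le L\operatorname{tr}H/T$. Part 1 now follows from (5) and Lemma 2, with $\nu=\nu_T$.

For part 2, define $d\widetilde Q=e^A\,dP_T/\mathbb E_{P_T}e^A$, and let $\nu$ be its $X$-marginal. Since $0\le A\le\Gamma$, we have $e^{-\Gamma}\le d\nu/d\mu^\star\le e^\Gamma$.

Write $\mathcal D=D_f(X,b_T(Y_T))\ge0$. By (4), $d\widetilde Q=e^{-\mathcal D}dQ_T/\mathbb E_{Q_T}e^{-\mathcal D}$. Using (7),

$$\mathrm{KL}(\nu_T\|\nu)\le\mathrm{KL}(Q_T\|\widetilde Q)=\mathbb E_{Q_T}\mathcal D+\log\mathbb E_{Q_T}e^{-\mathcal D}\le\frac{L\operatorname{tr}H}{2T}.$$

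Take $T=1+64R^4L\operatorname{tr}H/\rho^4$. Pinsker's inequality then gives $W_2(\nu_T,\nu)\le\rho/2$. Apply Lemma 2 with accuracy $\rho/2$. ∎

## Appendix D. Convergence Analysis for the Compact Constraint Setting

### D.1 Proof of Lemma 3

Put $T_1=1+T_0$. By Lemma 1,

$$\operatorname{tr}S_t=\kappa_t(Y_t)+\operatorname{div}b_t(Y_t)\le ks+\operatorname{div}b_t(Y_t).$$

It therefore suffices to prove

$$\mathbb E\int_1^{T_1}\operatorname{div}b_t(Y_t)\,dt\le n\log(4RT_1)+R^2.\tag{11}$$

Condition on the increments $(B_t-B_1)_{t\ge1}$, which are independent of $Y_1$. The process $V_t=Y_t-(B_t-B_1)$ then solves an ordinary differential equation whose vector field is bounded and $C^1$ in space, with bounded derivative. By Liouville's formula, $Y_1\mapsto V_{T_1}$ is a diffeomorphism with log-Jacobian $\int_1^{T_1}\operatorname{div}b_t(Y_t)\,dt$. The conditional expectation of this integral is thus $\mathsf h(V_{T_1})-\mathsf h(Y_1)$, where $\mathsf h$ is differential entropy under the conditioning.

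We have $\|V_{T_1}\|\le\|B_1\|+RT_1$. Gaussians maximize entropy for a given second moment, so

$$\mathsf h(V_{T_1})\le\tfrac n2\log\big(2\pi e(2+2R^2T_1^2)\big).$$

Girsanov's theorem gives $\mathrm{KL}(\mathrm{Law}(Y_1)\|\mathcal N(0,I))\le R^2/2$, and hence

$$\mathsf h(Y_1)\ge\tfrac n2\log(2\pi)-R^2/2.$$

Subtracting, and using $2e(1+R^2T_1^2)\le16R^2T_1^2$, proves (11). ∎

### D.2 Proofs of Theorem 3 and Corollary 1

Apply Theorem 1 to $f/\tau$. Conditioning $\mu$ on $\{f\le q\}$ shows that $F_{\rm rel}\le F^\star\le q/\tau+\log(1/\delta)$ for this objective. Multiply (5) by $\tau$, drop the nonnegative KL term on the left, and use $\kappa\le ks$. Averaging over $T$ and applying Lemma 3 gives

$$\mathbb Ef(X)\le q+\frac{k\gamma s}2+\tau\Big(\log\frac1\delta+\frac{ks(1+T_0)}2\Big)+\frac\beta2\cdot\frac{n\log(4R(1+T_0))+R^2}{T_0}.$$

Choose a polynomial $T_0$ that makes the last term at most $\epsilon/3$. Then choose an inverse-polynomial $\tau$ that makes the preceding term at most $\epsilon/3$. Finally, apply Lemma 2 to $f/\tau$ with $\rho=\epsilon/(3(1+G))$. Since $X\in\mathcal X$ and $f$ is $G$-Lipschitz on $\mathbb B(0,R)$, both claims of Theorem 3 follow.

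For the corollary, each diagonal block of $\Sigma=\Sigma_t(y)$ satisfies $\|\Sigma_{ii}\|\le D^2/4$. So we may take $s\le CD^2/4$. Also,

$$\operatorname{tr}(H\Sigma)\le C\sum_i\operatorname{tr}(H_{ii}\Sigma_{ii})\le C\max_i\|H_{ii}\|\operatorname{tr}\Sigma,$$

so we may take $\gamma\le C\max_i\|H_{ii}\|$. ∎

## Appendix E. Proof of the Lower Bound

We use two standard facts. Let a law on a convex body in $\mathbb R^d$ have density $e^{-V}$, where $V$ is Lipschitz and $\alpha$-strongly convex.

- Every $1$-Lipschitz function $g$ satisfies $\operatorname{Var}g\le1/\alpha$ and $\mathbb P(g\ge\mathbb Eg+v)\le e^{-\alpha v^2/2}$. This is the Bakry–Émery criterion [27].
- If $u_0$ minimizes $V$ on the body, then $\alpha\,\mathbb E\|u-u_0\|^2\le\mathbb E\langle\nabla V(u),u-u_0\rangle\le d$. The second inequality is the divergence theorem.

### E.1 The hard family

Put $a=L-2$, $r=4\sqrt d$ and $\mathcal K=\mathbb B(0,9r)\subset\mathbb R^d$. Let $\mathcal Z$ be a maximal subset of $\mathbb B(0,8r)$ with pairwise distances greater than $4r$. Comparing volumes gives $|\mathcal Z|\ge2^d$.

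For $z\in\mathcal Z$, define

$$\psi_z(u)=L^{-2}\big(1-\|u-z\|/r\big)_+ .$$

Let $\mu_z$ have density proportional to

$$e^{-\|u\|^2/2}\prod_{i=1}^k\big(w_i^a+\psi_z(u)^a\big)\qquad\text{on }\mathcal K\times[-1,1]^k.$$

Define $\mu_\varnothing$ in the same way with $\psi=0$. All these laws are supported in $\mathbb B(0,R)$, where $R=37\sqrt d$.

The objective pulls $w$ toward $0$. There the density vanishes to order $a$ in every coordinate, unless $u$ is near the hidden point $z$.

### E.2 The denoisers are Lipschitz

**Lemma 4.** *For each of these laws, and all $t\ge0$ and $y$, the $u$-marginal of the tilt with parameters $(t,y)$ is $\frac{1+t}2$-strongly log-concave. Moreover, $\Sigma_t(y)\preceq\min\{4,L/t\}\,I$.*

*Proof.* Write $y=(y_u,y_1,\dots,y_k)$ and $\psi=\psi_z$.

**Step 1: conditional variances.** Given $u$, the coordinates $w_i$ are independent. The density of $w_i$ is proportional to $g(w)e^{y_iw-tw^2/2}$ on $[-1,1]$, where $g(w)=w^a+\psi(u)^a$. Let $\bar w_i$ be its mean.

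The derivative of $(w-\bar w_i)g(w)e^{y_iw-tw^2/2}$ has nonnegative integral over $[-1,1]$. Expanding it gives

$$t\operatorname{Var}(w_i\mid u)\le1+\mathbb E[wg'/g]-\bar w_i\,\mathbb E[g'/g].$$

We have $wg'/g\le a$. Since $g$ is even and increasing on $[0,1]$, both $\bar w_i$ and $\mathbb E[g'/g]$ have the sign of $y_i$. Therefore

$$\operatorname{Var}(w_i\mid u)\le s_w:=\min\{1,(a+1)/t\}.$$

**Step 2: a moment bound.** Let $\varrho_i\propto e^{y_iw-tw^2/2}$ on $[-1,1]$, and put $c_i=\mathbb E_{\varrho_i}w^a$ and $\ell=(1+t)^{-1/2}$.

The second moment of $\varrho_i$ is smallest at $y_i=0$, because $y_i$ reweights $|w|$ by the increasing function $\cosh(y_i|w|)$. At $y_i=0$, the density is at most $\sqrt e/(2\ell)$. A density bounded by $M$ has second moment at least $1/(12M^2)$, so $\mathbb E_{\varrho_i}w^2\ge\ell^2/9$. By Jensen's inequality, $c_i\ge(\ell/3)^a$.

Considering separately $v\le c_i^{1/a}$ and $v\ge c_i^{1/a}$ now gives

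$$\frac{v^{a-2}}{c_i+v^a}\le c_i^{-2/a}\le9(1+t)\qquad\text{for all }v\ge0.\tag{12}$$

**Step 3: the $u$-marginal.** Up to a constant, its log-density on $\mathcal K$ is

$$\langle y_u,u\rangle-\frac{1+t}2\|u\|^2+\sum_{i=1}^k\phi_i\big(v(u)\big),$$

where $\phi_i(v)=\log(c_i+v_+^a)$ and $v(u)=L^{-2}(1-\|u-z\|/r)$.

Each $\phi_i$ is nondecreasing and $C^1$, and $\phi_i''\le9a^2(1+t)$ almost everywhere by (12). The function $v$ is concave and $\epsilon_0$-Lipschitz, where $\epsilon_0=1/(L^2r)$. If $\xi$ is a supergradient of $v$ at $u$, monotonicity of $\phi_i$ gives

$$\phi_i(v(u'))\le\phi_i(v(u))+\phi_i'(v(u))\langle\xi,u'-u\rangle+\tfrac92a^2(1+t)\epsilon_0^2\|u'-u\|^2 .$$

The marginal is therefore $(1-\vartheta)(1+t)$-strongly log-concave, where

$$\vartheta:=9a^2k\epsilon_0^2\le\frac9{16L^2}\le\frac1{4L}.$$

This proves the first claim.

**Step 4: conditional means.** Given $u$, the law of $w_i$ is a mixture of two laws that do not depend on $u$. One is $\varrho_i$, with weight $\chi_i=\psi^a/(c_i+\psi^a)$. Let $\Delta_i$ be the difference of the two means.

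By Step 1, $\chi_i(1-\chi_i)\Delta_i^2\le s_w$. Also, $\partial_\psi\chi_i=a\chi_i(1-\chi_i)/\psi$. Using (12),

$$|\partial_\psi\bar w_i|^2\le a^2s_w\chi_i/\psi^2\le9a^2(1+t)s_w .$$

Hence $u\mapsto\bar w(u)$ has squared Lipschitz constant at most $\vartheta(1+t)s_w$.

**Step 5: total variance.** For a unit vector $e=(e_u,e_w)$, the law of total variance and Steps 1, 3 and 4 give

$$e^\top\Sigma_t(y)e\le s_w\|e_w\|^2+\frac2{1+t}\Big(\|e_u\|+\sqrt{\vartheta(1+t)s_w}\,\|e_w\|\Big)^2\le(1+4\vartheta)s_w\|e_w\|^2+\frac4{1+t}\|e_u\|^2 .$$

Since $4\vartheta\le1/L$, $a+1=L-1$ and $L\ge4$, both coefficients are at most $\min\{4,L/t\}$. The case $\psi=0$ follows from the same steps. ∎

### E.3 The point $z$ is hidden

A denoiser call corresponds to a pair $(t,y)$. Let $u_0$ be the projection of $y_u/(1+t)$ onto $\mathcal K$. Say that the call *touches* $z$ if $\|u_0-z\|\le2r$. Each call touches at most one point of $\mathcal Z$.

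Suppose that a call does not touch $z$. Then $\psi_z$ vanishes near $u_0$. So $u_0$ is a local maximizer of the $u$-marginal density for the tilts of both $\mu_z$ and $\mu_\varnothing$. By Lemma 4, it is the global maximizer for both.

Apply the two standard facts with $\alpha=(1+t)/2$. Since $\sqrt{d/\alpha}\le r/2$, both tilts satisfy

$$\mathbb P(\|u-z\|\le r)\le\mathbb P(\|u-u_0\|\ge r)\le e^{-\alpha r^2/8}\le e^{-d}.$$

The two tilts agree when conditioned on $\|u-z\|>r$. Their means therefore differ by at most $2Re^{-d}=\zeta$.

Define a denoiser for $\mu_z$ that answers exactly on calls that touch $z$, and answers as the exact denoiser of $\mu_\varnothing$ on all other calls. We have just shown that it is $\zeta$-accurate.

Run the algorithm against the exact denoiser of $\mu_\varnothing$. Say that its output $(u,w)$ touches $z$ if $\|u-z\|\le2r$. The calls and the output together touch at most $2^{d/2}$ points of $\mathcal Z$. By averaging, some $z\in\mathcal Z$ is touched with probability at most $2^{-d/2}$. Fix this $z$. Whenever it is untouched, the run against the denoiser just defined for $\mu_z$ is identical. So on that instance,

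$$\mathbb P\big(\|u_{\rm out}-z\|>2r\big)\ge1-2^{-d/2}.$$

Let $\mathcal E=\{\|u-z\|\ge r\}$. If $\nu$ is within $W_2$ distance $1$ of the output law, then Markov's inequality and $d\ge8$ give

$$\nu(\mathcal E)\ge1-2^{-d/2}-r^{-2}\ge1-1/d.\tag{13}$$

### E.4 Proof of Theorem 4

Take $\mu=\mu_z$. Lemma 4 gives the required values of $s$ and $L$. The $u$-marginal of $\mu^\star$ on $\mathcal K$ is proportional to

$$e^{-\|u\|^2/2}\prod_{i=1}^k\big(1+\psi_z(u)^a/c_i^\star\big),$$

where $c_i^\star$ is the $a$th moment of $\mathcal N(0,1/\lambda_i)$ conditioned on $[-1,1]$. In particular, $c_i^\star\le(L/\lambda_i)^{a/2}$.

The product equals $1$ on $\mathcal E$. On $\mathbb B(z,r/2)$ we have $\psi_z\ge1/(2L^2)$, so

$$\psi_z^a/c_i^\star\ge\big(\lambda_i/(4L^5)\big)^{a/2}\ge(\lambda_i/L^6)^{a/2}.$$

On that ball the product is therefore at least $e^{\mathcal S}$, where

$$\mathcal S=\frac{L-2}2\sum_{i=1}^k\log_+\frac{\lambda_i}{L^6}.$$

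By symmetry and Jensen's inequality, the standard Gaussian measure of $\mathbb B(z,r/2)$ is at least $e^{-\|z\|^2/2}$ times that of $\mathbb B(0,r/2)$. The latter measure is at least $3/4$, and $\|z\|^2\le1024d$. It follows that

$$\mu^\star(\mathcal E)\le\tfrac43e^{512d-\mathcal S}\le e^{513d-\mathcal S}.$$

If $\mathcal S\le513d$, the claim of the theorem is trivial. Otherwise, data processing and (13) give

$$\mathrm{KL}(\nu\|\mu^\star)\ge\nu(\mathcal E)\log\frac1{\mu^\star(\mathcal E)}-\log2\ge\Big(1-\frac1d\Big)(\mathcal S-513d)-\log2\ge\Big(1-\frac1d\Big)\mathcal S-513d .$$

Since $\mathrm{KL}(\nu\|\mu^\star)=F(\nu)-F^\star$, this proves the theorem. ∎
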